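# A Short Proof of the Optimality of Pairwise Updates in Joint Independent Subspace Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this work, we give a short proof that the pairwise update of Scheibler and Ono for joint independent subspace analysis (JISA) globally minimizes its surrogate function, for subspaces of arbitrary dimensions. In the basis formed by the claimed solution, the surrogate depends on a $2\times 2$ block matrix whose off-diagonal blocks carry weights at least $t$ and at least $1/t$, for some $t>0$. A diagonal similarity absorbs these two factors and preserves the determinant. Optimality then follows from $x-\log x\geq 1$. The subspaces that stay fixed are eliminated by completing a square. The proof uses no gradient, compactness argument, classification of stationary points, or eigenvalue interlacing, and repeated eigenvalues need no separate treatment.

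**Index Terms**—Blind source separation, joint independent subspace analysis, majorization-minimization, iterative projection, global optimality

## I. Introduction

Blind source separation seeks to undo an unknown mixing from the sensor signals alone. Independent component analysis does so by making the outputs independent [1], and independent vector analysis (IVA) treats several parallel mixtures together [2], [3]. In joint independent subspace analysis (JISA), independence is required only between groups of outputs [4].

Majorization-minimization (MM) algorithms for these models repeatedly decrease a surrogate made of quadratic terms and a log-determinant [5]. This function is not convex. For two sources, a generalized eigenvalue decomposition minimizes it [6], [7], and this leads to updates of two demixing vectors at a time when there are more sources [8]. Scheibler and Ono [9] extended the construction to JISA. Their main theoretical result is a closed-form global minimizer of the surrogate over two sub-demixing matrices of any sizes, the others being fixed.

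The proofs that we know of go through stationary points. A complete argument of this type has four steps: show that a minimum exists, compute the gradient, find all its zeros, and compare their costs. The proof in [9], like that of the special case in [10], checks that the proposed matrices are stationary and compares them with other assignments of the eigenvectors. Existence of a minimum and completeness of this list of candidates are left implicit. Ikeshita, Nakatani, and Araki [11], [12] carry out all four steps when one of the two subspaces has dimension one.

*Contributions:* We replace these four steps by a single lower bound that holds at every point and is attained by the claimed solution. The key step is the rescaling (10) below. Apart from basic matrix algebra, we need only the spectral theorem and the inequality $x-\log x\geq1$. We obtain all three theorems of [9] and their corollary, and keep their numbering. The update rules themselves, and the change of variables that removes the fixed subspaces, are due to [9]. Related ideas from other fields are credited in Section IV-B.

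*Organization:* Section II states the problem and the one inequality that we use. Section III contains the proofs. Section IV specializes them to source extraction and compares the argument with the alternatives. Section V concludes.

## II. Background

We write $A^{\mathsf H}$ for the conjugate transpose of $A$ and $\|A\|^2=\operatorname{tr}(A^{\mathsf H}A)$ for its squared Frobenius norm. A block diagonal matrix is written $\operatorname{diag}(A_1,A_2)$. We set $-\log 0=+\infty$.

### A. The Surrogate Function of JISA

Consider $M$ sensors and $L$ subspaces of positive dimensions $d_1+\cdots+d_L=M$. The $\ell$th subspace is extracted by a sub-demixing matrix $W_\ell\in\mathbb C^{M\times d_\ell}$. The surrogate of [9] is a sum over the parallel mixtures. Up to scale and an additive constant, each term has the form

$$
\mathcal J=\sum_{\ell=1}^L\operatorname{tr}\big(W_\ell^{\mathsf H}V_\ell W_\ell B_\ell^{-1}\big)-2\log\big|\det[\,W_1\ \cdots\ W_L\,]\big|. \tag{1}
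$$

Here $V_\ell\in\mathbb C^{M\times M}$ is a weighted covariance matrix of the sensor signals, and $B_\ell\in\mathbb C^{d_\ell\times d_\ell}$ models the covariance inside the subspace. We assume only that these matrices are Hermitian positive definite. Fix square matrices $S_\ell$ with $B_\ell=S_\ell^{\mathsf H}S_\ell$. Then

$$
\operatorname{tr}\big(W_\ell^{\mathsf H}V_\ell W_\ell B_\ell^{-1}\big)=\big\|V_\ell^{1/2}W_\ell S_\ell^{-1}\big\|^2. \tag{2}
$$

Our statements correct some evident misprints in [9]. The free matrices $R_\ell$, called Hermitian there, must be unitary, since $R_\ell=0$ would give infinite cost. The two groups of eigenvectors in Theorem 2 must have $d_1$ and $d_2$ members. We also restore the factor $B_\ell^{-1}$ in the cost of Theorem 1 and the factors $P_\ell$ in the corollary.

### B. An Inequality for Square Matrices

The following fact is standard.

**Lemma 1.** *For every $Z\in\mathbb C^{n\times n}$,*

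$$
\|Z\|^2-2\log|\det Z|\geq n,
$$

*with equality if and only if $Z$ is unitary.*

*Proof.* The left side is $\sum_i(\mu_i-\log\mu_i)$, where $\mu_1,\ldots,\mu_n\ge 0$ are the eigenvalues of $Z^{\mathsf H}Z$. Each term is at least one, with equality only for $\mu_i=1$. ∎

## III. Global Optimality of the Updates

We first remove the fixed sub-demixing matrices from the problem. We then treat the update of one matrix, the case $L=2$, and the update of a pair.

### A. Elimination of the Fixed Subspaces

After relabeling, let $W_1,\ldots,W_p$ be free and let $\widetilde W=[\,W_{p+1}\ \cdots\ W_L\,]$ be fixed. We assume that $\widetilde W$ has full column rank, since otherwise $\mathcal J$ is identically $+\infty$. Put $d=d_1+\cdots+d_p$, and let $X\in\mathbb C^{M\times d}$ be any matrix of full column rank with $X^{\mathsf H}\widetilde W=0$. For $\ell\leq p$, define

$$
P_\ell=V_\ell^{-1}X,\qquad \widetilde V_\ell=P_\ell^{\mathsf H}V_\ell P_\ell=X^{\mathsf H}P_\ell. \tag{3}
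$$

The matrices $\widetilde V_\ell$ are positive definite. Let $\widetilde{\mathcal J}(U_1,\ldots,U_p)$, for $U_\ell\in\mathbb C^{d\times d_\ell}$, be the function (1) in dimension $d$, with $p$ subspaces and with $\widetilde V_\ell^{-1}$ in place of $V_\ell$.

**Lemma 2.** *Each $W_\ell$, $\ell\le p$, can be written uniquely as*

$$
W_\ell=P_\ell\widetilde V_\ell^{-1}U_\ell+E_\ell,\qquad X^{\mathsf H}E_\ell=0, \tag{4}
$$

*and, in these variables,*

$$
\mathcal J=\widetilde{\mathcal J}(U_1,\ldots,U_p)+\sum_{\ell=1}^p\big\|V_\ell^{1/2}E_\ell S_\ell^{-1}\big\|^2+\text{constant}. \tag{5}
$$

*Proof.* By (3), the decomposition (4) holds exactly when $U_\ell=X^{\mathsf H}W_\ell$ and $E_\ell$ is the remainder. Since $P_\ell^{\mathsf H}V_\ell E_\ell=X^{\mathsf H}E_\ell=0$, we have

$$
W_\ell^{\mathsf H}V_\ell W_\ell=U_\ell^{\mathsf H}\widetilde V_\ell^{-1}U_\ell+E_\ell^{\mathsf H}V_\ell E_\ell,
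$$

which accounts for the trace terms. Next, $[\,X\ \ \widetilde W\,]$ is a fixed invertible matrix and

$$
[\,X\ \ \widetilde W\,]^{\mathsf H}\,[\,W_1\ \cdots\ W_p\ \ \widetilde W\,]=
\begin{bmatrix}[\,U_1\ \cdots\ U_p\,]&0\\ *&\widetilde W^{\mathsf H}\widetilde W\end{bmatrix}.
$$

Hence the determinants in $\mathcal J$ and $\widetilde{\mathcal J}$ differ by a constant nonzero factor. ∎

### B. Optimizing One Sub-demixing Matrix

**Theorem 1.** *Let $p=1$ and $\widetilde V_1=Q^{\mathsf H}Q$ with $Q$ square. The global minimizers of (1) over $W_1$ are the matrices $W_1=P_1Q^{-1}RS_1$ with $R$ unitary.*

*Proof.* With $Z=Q^{-\mathsf H}U_1S_1^{-1}$, the function $\widetilde{\mathcal J}$ equals $\|Z\|^2-2\log|\det Z|$ plus a constant. By (5) and Lemma 1, $\mathcal J$ is minimal exactly when $E_1=0$ and $Z=R$ is unitary. Substituting $U_1=Q^{\mathsf H}RS_1$ in (4) gives the formula. ∎

As $X$ varies, $P_1$ runs over all matrices of full column rank with $P_1^{\mathsf H}V_1\widetilde W=0$, which is the parametrization used in [9].

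### C. The Case of Two Subspaces

This case holds the difficulty of the problem. Let $L=2$ and write $V_2=Q^{\mathsf H}Q$ with $Q$ square. Let the columns of a unitary matrix $U$ be eigenvectors of $Q^{-\mathsf H}V_1Q^{-1}$, for the eigenvalues $0<\lambda_1\leq\cdots\leq\lambda_M$. Then $T=Q^{-1}U$ satisfies

$$
T^{\mathsf H}V_1T=\operatorname{diag}(\lambda_1,\ldots,\lambda_M),\qquad T^{\mathsf H}V_2T=I. \tag{6}
$$

**Theorem 2 (Two subspaces).** *Let $T$ be any matrix satisfying (6), with the $\lambda_i$ in nondecreasing order. Split $T=[\,T_1\ T_2\,]$ and $\operatorname{diag}(\lambda_1,\ldots,\lambda_M)=\operatorname{diag}(\Lambda_1,\Lambda_2)$ after the first $d_1$ columns. Then, for all unitary $R_1,R_2$, the pair*

$$
W_1=T_1\Lambda_1^{-1/2}R_1S_1,\qquad W_2=T_2R_2S_2 \tag{7}
$$

*is a global minimizer of (1).*

*Proof.* The matrix $F=[\,T_1\Lambda_1^{-1/2}\ \ T_2\,]$ is invertible, and (6) gives

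$$
F^{\mathsf H}V_1F=\operatorname{diag}(I,\Lambda_2),\qquad F^{\mathsf H}V_2F=\operatorname{diag}(\Lambda_1^{-1},I).
$$

Write an arbitrary pair as

$$
[\,W_1\ W_2\,]=FK\operatorname{diag}(S_1,S_2),\qquad K=\begin{bmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{bmatrix}, \tag{8}
$$

where $K_{ij}$ has size $d_i\times d_j$. With the constant $c=-2\log|\det F\det S_1\det S_2|$, equation (2) yields

$$
\mathcal J-c=\|K_{11}\|^2+\|\Lambda_2^{1/2}K_{21}\|^2+\|\Lambda_1^{-1/2}K_{12}\|^2+\|K_{22}\|^2-2\log|\det K|. \tag{9}
$$

Choose $t$ with $\lambda_{d_1}\leq t\leq\lambda_{d_1+1}$. The diagonal entries of $\Lambda_2$ are at least $t$, and those of $\Lambda_1^{-1}$ are at least $1/t$. The matrix

$$
Z=\begin{bmatrix}K_{11}&K_{12}/\sqrt t\\ \sqrt t\,K_{21}&K_{22}\end{bmatrix} \tag{10}
$$

is similar to $K$ through $\operatorname{diag}(I,\sqrt t\,I)$, so $\det Z=\det K$. Therefore, by (9) and Lemma 1,

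$$
\mathcal J-c\ \geq\ \|Z\|^2-2\log|\det Z|\ \geq\ M. \tag{11}
$$

The pair (7) corresponds to $K=\operatorname{diag}(R_1,R_2)$, for which (9) equals $M$. ∎

If $\lambda_{d_1}<\lambda_{d_1+1}$, the same proof shows that there are no other minimizers. Indeed, for $t$ strictly between these two values, equality in (11) forces $K_{12}=0$, $K_{21}=0$, and $K$ unitary.

### D. Optimizing a Pair of Sub-demixing Matrices

We now take any $L\geq2$ and use the notation of Section III-A with $p=2$. Thus $\widetilde{\mathcal J}$ is the two-subspace cost for the matrices $\widetilde V_1^{-1},\widetilde V_2^{-1}$ and $B_1,B_2$.

**Theorem 3 (Pairwise update).** *The function (1) attains its minimum over $(W_1,W_2)$. A pair is a global minimizer if and only if*

$$
W_\ell=P_\ell\widetilde V_\ell^{-1}U_\ell,\qquad \ell=1,2, \tag{12}
$$

*where $(U_1,U_2)$ is a global minimizer of $\widetilde{\mathcal J}$.*

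*Proof.* In (5), the variables $U_\ell$ and $E_\ell$ vary independently. The first term attains its minimum by Theorem 2. The second is nonnegative and vanishes exactly when $E_1=0$ and $E_2=0$. ∎

The update can be computed without inverting $\widetilde V_1$.

**Corollary 1.** *Let $\widetilde V_2=Q^{\mathsf H}Q$ with $Q$ square. Let $Q^{-\mathsf H}\widetilde V_1Q^{-1}=\widehat U\widehat\Lambda\widehat U^{\mathsf H}$, with $\widehat U$ unitary and $\widehat\Lambda$ diagonal with nonincreasing entries. Split $H=Q^{-1}\widehat U=[\,H_1\ H_2\,]$ and $\widehat\Lambda=\operatorname{diag}(\widehat\Lambda_1,\widehat\Lambda_2)$ after the first $d_1$ columns. Then, for all unitary $R_1,R_2$, the pair*

$$
W_1=P_1H_1\widehat\Lambda_1^{-1/2}R_1S_1,\qquad W_2=P_2H_2R_2S_2 \tag{13}
$$

*globally minimizes (1) over $(W_1,W_2)$.*

*Proof.* We have $H^{\mathsf H}\widetilde V_1H=\widehat\Lambda$ and $H^{\mathsf H}\widetilde V_2H=I$. With $T=H^{-\mathsf H}$, inversion gives

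$$
T^{\mathsf H}\widetilde V_1^{-1}T=\widehat\Lambda^{-1},\qquad T^{\mathsf H}\widetilde V_2^{-1}T=I.
$$

The entries of $\widehat\Lambda^{-1}$ are nondecreasing. By Theorem 2, $U_1=T_1\widehat\Lambda_1^{1/2}R_1S_1$ and $U_2=T_2R_2S_2$ minimize $\widetilde{\mathcal J}$. Since $\widetilde V_1^{-1}T=H\widehat\Lambda^{-1}$ and $\widetilde V_2^{-1}T=H$, equation (12) becomes (13). ∎

## IV. Source Extraction and Relation to Other Proofs

### A. Joint Update of a Source and the Background

In blind source extraction, each target occupies a subspace of dimension one, and one further subspace holds a stationary Gaussian background. To update a target together with the background, take $d_1=1$ and $B_1=1$, and let $V_2$ be the sample covariance matrix $C$ of the input.

With a single target, Theorem 2 selects the eigenvector of $V_1w=\lambda Cw$ with the smallest eigenvalue, normalized by $w^{\mathsf H}V_1w=1$. This is the rule of [10], [11]. With several targets, Corollary 1 gives the joint update of [9], also studied in [12]. Taking $d_1=d_2=1$ instead gives the pairwise rule for IVA [8].

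### B. Discussion

The bound (11) compares the candidate directly with every competitor. Existence of a minimum is therefore a conclusion of the proof, and no stationary points have to be found.

Another way to avoid stationary points is to combine three classical results: Lemma 1 for each block, Fischer's determinant inequality, and the Poincaré separation theorem (see [13] for the last two). Our proof needs only the first. In fact, it implies the determinant inequalities that the other two would supply.

To see this, take $V_2=I$ and $B_\ell=I$, so that $c=\log(\lambda_1\cdots\lambda_{d_1})$. For an invertible matrix $Y=[\,Y_1\ Y_2\,]$, apply (11) to $W_\ell=Y_\ell(Y_\ell^{\mathsf H}V_\ell Y_\ell)^{-1/2}$. The result is

$$
\det(Y_1^{\mathsf H}V_1Y_1)\,\det(Y_2^{\mathsf H}Y_2)\ \geq\ \lambda_1\cdots\lambda_{d_1}\,|\det Y|^2.
$$

For $V_1=I$, this is Fischer's inequality. For unitary $Y$, it is the lower bound on the determinant of a compression of $V_1$ that is usually derived from the separation theorem.

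The ingredients of our argument have precedents. Placing a threshold between consecutive eigenvalues is familiar from the duality theory of Ky Fan's extremal principle [14], [15], and (10) can be seen as a multiplicative form of that device. Equivalently, (11) replaces $V_1$ and $tV_2$ by their common lower bound $\operatorname{diag}(\min\{\lambda_i,t\})$ in the basis $T$. This type of lower bound also solves a determinant maximization problem in Gaussian information decomposition [16], [17]. Lemma 2 combines the block determinant computation of [9] with the usual completion of squares in linearly constrained least squares. We are not aware of an earlier use of the rescaling (10) to minimize (1).

## V. Conclusion

We proved that the single and pairwise JISA updates of [9] are globally optimal for all subspace dimensions and all positive definite $V_\ell$ and $B_\ell$. Completing a square removes the fixed subspaces, and one diagonal similarity reduces the remaining problem to $x-\log x\geq1$. The argument starts from the simultaneous diagonalization of two matrices, which is generally unavailable for three. It does not address the joint minimization over three or more subspaces.
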